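\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=black,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bM}{\mathbb{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Short Proof of the Two-Trajectory Construction]{A Short Proof of the Two-Trajectory Construction of Alternating Simulation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A controller designed on a symbolic model can be transferred to a continuous-space system once the two are linked by an \emph{alternating simulation function} (ASF). Samari, Zaker, and Lavaei construct a quadratic ASF and its interface for an unknown discrete-time polynomial system with a constant input matrix. They use two noise-free trajectories and a known dictionary of monomials, and require four data-based equalities and a block matrix inequality to be feasible. We give a short proof of their theorem, with the same interface and the same constants. We evaluate the block matrix at \emph{one vector}, built from the current and next tracking errors, and add \emph{one square}. No Schur complement, matrix square root, or contraction estimate for the closed loop is needed. As the original proof does tacitly, we require the interface to take values in the input set; this is automatic for unconstrained inputs. A case study shows that the requirement cannot be dropped.
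\end{abstract}

\maketitle

\section{Introduction}

Logic specifications such as safety and reach-while-avoid can be enforced algorithmically on systems with finitely many states. Abstraction-based control brings these algorithms to continuous-space systems by way of a finite \emph{symbolic model} \cite{Tab09}. An interface converts each symbolic input into an input of the original system, and an alternating simulation function (ASF) bounds the resulting tracking error \cite{GP09,SZ19}. The inequality that defines an ASF involves the dynamics, so it cannot be checked directly when the model is unknown.

\smallskip
\noindent\textbf{Data-Driven Techniques.}
One remedy is to impose the inequality on many independent samples, which gives a guarantee with a prescribed confidence \cite{LF22}. Another is to express the closed loop through a recorded trajectory, as was done for linear systems in \cite{DPT20} and for polynomial systems in \cite{GDPT22}. Both lines of work are surveyed in \cite{SAG26}. Within the second, \cite[Theorem~1]{DPRT23} combines data-based equalities, which cancel the nonlinearities, with a block matrix inequality, which stabilizes the remaining linear dynamics. Conditions of this type yield incrementally input-to-state stabilizing controllers in continuous time \cite{ZAL24}. Samari, Zaker, and Lavaei \cite[Theorem~3.4]{SZL24} showed that they also yield an ASF and an interface from two trajectories. That theorem is our subject.

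The proof in \cite{SZL24}, which is the only one we know, starts from a representation lemma and derives the error equation $e^+=\Theta\cP e+q$. Here $\Theta$ and $\cP\succ0$ are design matrices and $q$ is the quantization error. It then expands $(e^+)^\top\cP e^+$, factors $\cP$ through its square root, and bounds the cross term by the Cauchy--Schwarz and Young inequalities. This leaves the contraction estimate
\begin{equation}\label{eq:old}
(1+\mu)\,\cP\Theta^\top\cP\Theta\cP\preceq\gamma\cP,
\end{equation}
with parameters $\mu>0$ and $\gamma\in(0,1)$, which is extracted from the block inequality by a Schur complement and a congruence. The proof of \cite[Theorem~1]{DPRT23} passes through the same kind of estimate. The expansion can be shortened by using the triangle inequality in the $\cP$-norm, but that route still needs \eqref{eq:old}.

\smallskip
\noindent\textbf{Original Contributions.}
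We give a proof that does not pass through \eqref{eq:old}. Instead of squaring the error equation, we take its $\cP$-inner product with $e^+$. This produces two terms. The block inequality, exactly as given, bounds the first, and a square bounds the second. The sum of the two bounds is the ASF inequality. The setting is that of \cite{SZL24}: noise-free data, a known dictionary, feasible conditions, and an interface with values in the input set. The last requirement is tacit in \cite{SZL24}, and we show that the theorem is false without it. We also note that any solution of the two-trajectory conditions gives the same inequalities from the first trajectory alone.

The theorem is due to \cite{SZL24}, and our contribution is the shorter argument. Its ingredients are classical. The error equation is obtained by the data substitution of \cite{DPT20,GDPT22}, as in \cite{SZL24}. Keeping the successor state as a variable of a quadratic form, rather than eliminating it, is the viewpoint of de Oliveira and Skelton \cite{dOS01}. Multiplying a recursion by its new iterate is the usual energy method for implicit time-stepping schemes \cite{Tho06}.

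\section{Problem Formulation}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. For a symmetric matrix $P$, the relations $P\succ0$ and $P\succeq0$ mean positive definite and positive semidefinite, and $\lambda_{\min}(P)$, $\lambda_{\max}(P)$ are its extreme eigenvalues. The definitions below follow \cite{SZL24}.

\subsection{Discrete-Time Control Systems}
We first fix the class of systems.

\begin{definition}[Polynomial System]\label{def:sys}
The system $\Sigma$ has state set $X\subseteq\R^n$, input set $U\subseteq\R^m$, and dynamics
\begin{equation}\label{eq:sys}
x^+=f(x,u):=A\cM(x)+Bu,
\end{equation}
where $A\in\R^{n\times M}$, $B\in\R^{n\times m}$, and $\cM(x)\in\R^M$ is a vector of nonconstant monomials.
\end{definition}

The matrices $A$ and $B$ are unknown. The dictionary $\cM$ is known but may be redundant; for instance, it may list all nonconstant monomials up to a given degree. Each of its entries is divisible by a coordinate of $x$, so we can fix a matrix $\Upsilon(x)\in\R^{M\times n}$ with
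\begin{equation}\label{eq:ups}
\cM(x)=\Upsilon(x)x.
\end{equation}

\subsection{Symbolic Models}
Partition $X$ and $U$ into finitely many cells, those of $X$ having diameter at most $\delta>0$. Choosing a representative in each cell gives finite sets $\hat X\subseteq X$ and $\hat U\subseteq U$, and a quantizer $\Pi:X\to\hat X$ with
\begin{equation}\label{eq:quant}
\|\Pi(x)-x\|\le\delta\qquad\text{for all }x\in X.
\end{equation}

\begin{definition}[Symbolic Model]\label{def:sym}
The symbolic model $\hat\Sigma$ has state set $\hat X$, input set $\hat U$, and dynamics $\hat x^+=\hat f(\hat x,\hat u):=\Pi(f(\hat x,\hat u))$.
\end{definition}

This definition presupposes that $f(\hat x,\hat u)$ lies in the domain of $\Pi$. In \cite{SZL24}, the map $\hat f$ is tabulated by running the system for one step from each pair $(\hat x,\hat u)$. The two trajectories serve to construct the function defined next.

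\subsection{Alternating Simulation Functions}
The two systems are compared as follows.

\begin{definition}[ASF]\label{def:asf}
A nonnegative function $\cS$ is an ASF from $\hat\Sigma$ to $\Sigma$, with constants $\alpha,\psi>0$, $\rho\ge0$, and $\gamma\in(0,1)$, if for every $(x,\hat x,\hat u)\in X\times\hat X\times\hat U$ there is $u\in U$ such that
\begin{subequations}\label{eq:asf}
\begin{align}
\alpha\|x-\hat x\|^2&\le\cS(x,\hat x),\label{eq:asf1}\\
\cS\big(f(x,u),\hat f(\hat x,\hat u)\big)&\le\gamma\cS(x,\hat x)+\rho\|\hat u\|+\psi.\label{eq:asf2}
\end{align}
\end{subequations}
A map $(x,\hat x,\hat u)\mapsto u$ that selects such an input is an interface.
\end{definition}

\begin{remark}[State and Input Sets]\label{rem:sets}
The proof in \cite{SZL24} verifies \eqref{eq:asf} for an explicit quadratic $\cS$ and an explicit $u$. It evaluates $\cS$ by its formula wherever $f(x,u)$ lies, and it takes $u\in U$ for granted. We keep the first convention and make the second explicit. Section~\ref{sec:case} shows that the second cannot be removed.
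\end{remark}

\begin{problem}\label{prob}
Derive \eqref{eq:asf} directly from the data-based conditions of \cite{SZL24}, with the interface and constants given there.
\end{problem}

\section{Data-Driven Framework}

A noise-free trajectory of \eqref{eq:sys} of length $\cT$ provides the matrices
\begin{align*}
\bM&:=\begin{bmatrix}\cM(x(0))&\cdots&\cM(x(\cT-1))\end{bmatrix},\\
\cI&:=\begin{bmatrix}u(0)&\cdots&u(\cT-1)\end{bmatrix},\qquad
\cO^+:=\begin{bmatrix}x(1)&\cdots&x(\cT)\end{bmatrix}.
\end{align*}
A second such trajectory, also unquantized, provides $\hat\bM$, $\hat\cI$, and $\hat\cO^+$. Column by column, \eqref{eq:sys} says that
\begin{equation}\label{eq:data}
\cO^+=A\bM+B\cI,\qquad\hat\cO^+=A\hat\bM+B\hat\cI.
\end{equation}
We can now state \cite[Theorem~3.4]{SZL24} and solve Problem~\ref{prob}. The factor $\lambda_{\max}(\cP)$ below equals the factor $\|\sqrt{\cP}\|^2$ used there.

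\begin{theorem}[Data-Driven ASFs]\label{thm:main}
Let $\Sigma$ and $\hat\Sigma$ be as in Definitions~\ref{def:sys} and~\ref{def:sym}, with data as above. Suppose that maps $\cY_1:X\to\R^{\cT\times n}$ and $\cY_2:\hat X\to\R^{\cT\times n}$, matrices $\Xi,\Theta\in\R^{n\times n}$ with $\Xi\succ0$, and scalars $\mu>0$ and $\gamma\in(0,1)$ satisfy
\begin{subequations}\label{eq:cond}
\begin{gather}
\bM\cY_1(x)=\Upsilon(x)\Xi,\qquad\cO^+\cY_1(x)=\Theta\qquad\text{for all }x\in X,\label{eq:c1}\\
\hat\bM\cY_2(\hat x)=\Upsilon(\hat x)\Xi,\qquad\hat\cO^+\cY_2(\hat x)=\Theta\qquad\text{for all }\hat x\in\hat X,\label{eq:c2}\\
\begin{bmatrix}\frac{1}{1+\mu}\Xi&\Theta\\ \Theta^\top&\gamma\Xi\end{bmatrix}\succeq0.\label{eq:c3}
\end{gather}
\end{subequations}
Put $\cP:=\Xi^{-1}$, $\cS(x,\hat x):=(x-\hat x)^\top\cP(x-\hat x)$, and
\begin{equation}\label{eq:int}
u:=\cI\cY_1(x)\cP x-\hat\cI\cY_2(\hat x)\cP\hat x+\hat u.
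\end{equation}
Then \eqref{eq:asf} holds for all $(x,\hat x,\hat u)\in X\times\hat X\times\hat U$, with the given $\gamma$ and
\[
\alpha=\lambda_{\min}(\cP),\qquad\rho=0,\qquad\psi=\big(1+\tfrac1\mu\big)\lambda_{\max}(\cP)\,\delta^2.
\]
Thus $\cS$ is an ASF from $\hat\Sigma$ to $\Sigma$ with interface \eqref{eq:int}, provided \eqref{eq:int} takes values in $U$, as it always does when $U=\R^m$.
\end{theorem}

\begin{proof}
Write $V(v):=v^\top\cP v$. Inequality \eqref{eq:asf1} is the bound $V(v)\ge\lambda_{\min}(\cP)\|v\|^2$. For \eqref{eq:asf2}, denote the current error, the next error, and the quantization error by
\[
e:=x-\hat x,\qquad e^+:=f(x,u)-\hat f(\hat x,\hat u),\qquad q:=f(\hat x,\hat u)-\hat f(\hat x,\hat u).
\]
Multiply the identities \eqref{eq:data} on the right by $\cY_1(x)\cP x$ and $\cY_2(\hat x)\cP\hat x$, respectively, and subtract. By \eqref{eq:c1}, \eqref{eq:c2}, \eqref{eq:ups}, and \eqref{eq:int}, the result is
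\begin{equation}\label{eq:err}
\Theta\cP e=A\cM(x)-A\cM(\hat x)+B(u-\hat u)=e^+-q.
\end{equation}
The quadratic form of \eqref{eq:c3} is nonnegative at $(\cP e^+,-\cP e)$, and $V$ is nonnegative at $\mu e^+-(1+\mu)q$. Since $\cP\Xi\cP=\cP$, these two facts read
\begin{subequations}\label{eq:two}
\begin{align}
2(e^+)^\top\cP\,\Theta\cP e&\le\tfrac{1}{1+\mu}V(e^+)+\gamma V(e),\label{eq:two1}\\
2(e^+)^\top\cP\,q&\le\tfrac{\mu}{1+\mu}V(e^+)+\big(1+\tfrac1\mu\big)V(q),\label{eq:two2}
\end{align}
\end{subequations}
the second after division by $\mu(1+\mu)$. By \eqref{eq:err}, the left-hand sides sum to $2V(e^+)$. Adding the two inequalities therefore gives
\[
V(e^+)\le\gamma V(e)+\big(1+\tfrac1\mu\big)V(q).
\]
As $V(q)\le\lambda_{\max}(\cP)\delta^2$ by \eqref{eq:quant}, this proves \eqref{eq:asf2}.
\end{proof}

\begin{remark}[Source of the Simplification]
Inequality \eqref{eq:two2} is Young's inequality for the pair $(e^+,q)$, whereas \cite{SZL24} applies it to $(\Theta\cP e,q)$. With our choice, $V(\Theta\cP e)$ never has to be estimated. The matrix $\Theta$ enters only through the left-hand side of \eqref{eq:two1}, which is already the off-diagonal term of \eqref{eq:c3}. The argument also explains the constant in $\psi$. The weight $\frac{1}{1+\mu}$ in \eqref{eq:c3} leaves the weight $\frac{\mu}{1+\mu}$ for the quantization error, and the reciprocal of the latter is $1+\frac1\mu$.
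\end{remark}

\begin{remark}[Rank Conditions]
The matrices $\bM$ and $\hat\bM$ are assumed in \cite{SZL24} to have full row rank. This makes the first equalities in \eqref{eq:c1} and \eqref{eq:c2} solvable. It plays no role once a solution of \eqref{eq:cond} is given.
\end{remark}

\begin{remark}[One Trajectory]\label{rem:one}
The two trajectories in Theorem~\ref{thm:main} may coincide. If \eqref{eq:c1} and \eqref{eq:c3} hold, use the first trajectory twice and let $\cY_2$ be the restriction of $\cY_1$ to $\hat X\subseteq X$. Then \eqref{eq:c2} holds as well. Hence
\[
u=\cI\cY_1(x)\cP x-\cI\cY_1(\hat x)\cP\hat x+\hat u
\]
satisfies \eqref{eq:asf} with the same $\cS$ and the same constants, and it is an interface if it takes values in $U$.
\end{remark}

\section{Case Study}\label{sec:case}

We illustrate the proof and Remark~\ref{rem:sets} on an example that can be checked by hand. Consider
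\[
\Sigma:\ x^+=x^2+u,\qquad X=[-1,1],\qquad\cM(x)=x^2,\qquad\Upsilon(x)=x.
\]
Split $X$ into nine intervals of length $\delta=2/9$, let $\hat X$ consist of their midpoints, and take $\hat U=\{0,\pm0.1\}$. Then $f(\hat x,\hat u)\in[-0.1,0.9]\subseteq X$, so $\hat\Sigma$ is well defined. Starting at the origin, the input sequences $(0.1,0)$ and $(-0.1,0)$ give
\begin{gather*}
\bM=\hat\bM=\begin{bmatrix}0&0.01\end{bmatrix},\qquad\cI=-\hat\cI=\begin{bmatrix}0.1&0\end{bmatrix},\\
\cO^+=\begin{bmatrix}0.1&0.01\end{bmatrix},\qquad\hat\cO^+=\begin{bmatrix}-0.1&0.01\end{bmatrix}.
\end{gather*}
Both $\bM$ and $\hat\bM$ have full row rank, and \eqref{eq:cond} holds with
\[
\Xi=\mu=1,\qquad\Theta=\gamma=\tfrac12,\qquad
\cY_1(x)=\begin{bmatrix}5-10x\\100x\end{bmatrix},\qquad
\cY_2(\hat x)=\begin{bmatrix}10\hat x-5\\100\hat x\end{bmatrix}.
\]
Formula \eqref{eq:int} becomes $u=\hat u+\frac12(x-\hat x)-x^2+\hat x^2$, which Remark~\ref{rem:one} also produces from the first trajectory alone. The error equation is $e^+=\frac12e+q$, and \eqref{eq:two} reads
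\[
e^+e\le\tfrac12(e^+)^2+\tfrac12e^2,\qquad2e^+q\le\tfrac12(e^+)^2+2q^2.
\]
Their sum gives $(e^+)^2\le\frac12e^2+2q^2$. Since $|u|\le2.1$, the function $\cS(x,\hat x)=(x-\hat x)^2$ is an ASF with $\alpha=1$, $\gamma=\frac12$, $\rho=0$, and $\psi=\frac{8}{81}$ whenever $U\supseteq[-2.1,2.1]$.

Now take $U=[-0.1,0.1]$. The data, the symbolic model, and the solution of \eqref{eq:cond} are unchanged. However, at $x=1$ and $\hat x=\hat u=0$, every $u\in U$ gives
\[
\cS\big(f(1,u),\hat f(0,0)\big)=(1+u)^2\ge0.81>\tfrac12+\tfrac{8}{81}=\gamma\cS(1,0)+\psi.
\]
So no input in $U$ satisfies \eqref{eq:asf2} with these constants, and the proviso on $U$ in Theorem~\ref{thm:main} cannot be deleted.

\section{Conclusion}

We gave a short proof of the main theorem of \cite{SZL24}, with its interface and constants unchanged. For noise-free data and a solution of \eqref{eq:cond}, the ASF inequality follows from one evaluation of the block matrix inequality and one square, and a single trajectory is enough to obtain it. The conditions do not guarantee that the interface respects input bounds, so this must be checked separately when $U\ne\R^m$. A natural next question is whether the same pairing with the next error shortens the analysis for noisy data.

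\end{document}
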